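# Finite Sample Accuracy of Prediction Error Methods With Spare Poles

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note asks how many extra poles are needed to match the best Box–Jenkins model of order $n$ to within $O(\log N/N)$, from $N$ data points, when the true system has arbitrary order. The input is filtered white noise, and the input and noise spectra are bounded above and below. The system and the reference models have bounded gain and memory. For output error models, no method returning a stable model of order $n$ has a worst case rate better than $N^{-1/2}$. We show that the ordinary prediction error method of order $n+2$ achieves $\log N/N$, if its poles may approach the unit circle to a distance of order $N^{-1/2}$. For $n\ge2$, one extra pole does not suffice for any method. For $n,k\ge2$, large $N$ and $n+k\le N^{1/100}$, the best accuracy that can be guaranteed with $k$ extra poles, at confidence $3/4$, is $n(1+n/k)\log N/N$ up to constants. The prediction error method attains it.**

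***Index Terms*—Finite sample, minimax bounds, model order, prediction error methods, undermodeling.**

## I. Introduction

This note concerns the quality of a model fitted to a finite data record when the true system lies outside the model class. Let $V_N$ be the empirical quadratic prediction error cost and $\overline V_N$ its expectation. Campi and Weyer [3] bounded the amount by which the minimizer of $V_N$ misses the minimum of $\overline V_N$. To reach accuracy $\epsilon$ with confidence $1-\delta$, their bound needs a sample size that is logarithmic in $1/\delta$ but quadratic in $1/\epsilon$. In this sense accuracy is the expensive requirement.

We ask whether accuracy can be paid for with model order instead of data. The target remains the best model of order $n$, but the method may return a model of order $n+k$. In the setting of Section II, for $n\ge2$ and orders small compared with $N$, the worst case excess cost of the best method is as follows.

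| Extra poles | Excess cost over the best model of order $n$ |
|---|---|
| $k=0$, output error models | at least $c(n)N^{-1/2}$ |
| $k=0$ or $k=1$ | at least a constant times $n^2N^{-19/20}$ |
| $k\ge2$ | $n(1+n/k)\log N/N$, up to constants |

Thus one spare second-order section makes the sample size nearly linear in $1/\epsilon$, whatever $n$ is. No new algorithm is needed.

Section I-A gives an example and Section I-B discusses earlier work. Sections II and III describe the setting and the criterion. The results are in Section IV, and the main proofs are in the appendices.

### A. An Introductory Example

Let $y(t)=u(t-2)+\tau u(t-1)+e(t)$, where $u$ and $e$ are independent white noises of unit variance. Use the output error model $bq^{-1}/(1-pq^{-1})$. After minimization over $b$, the steady state cost is

$$2+\tau^2-(p+\tau)^2(1-p^2).$$

At $\tau=0$ there are two best models, with poles $\pm1/\sqrt2$ and cost $7/4$. For small $\tau$ their costs differ by about $\sqrt2|\tau|$. If $|\tau|$ is of order $N^{-1/2}$, the data do not reliably reveal the sign of $\tau$, and a wrong choice costs an amount of order $N^{-1/2}$.

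The average of the two tied models is $q^{-2}/(4-2q^{-2})$, and its cost at $\tau=0$ is only $19/12$. A method that may return this model need not break the tie. Averaging doubles the order, however, and the larger class has ties of its own. The question is how much of the doubling is necessary, and whether plain minimization of $V_N$ benefits from it uniformly over the systems. □

### B. Placing the Results Within the Existing Literature

Rates near $1/N$ are known for the prediction error method when the system belongs to an identifiable model class [17]. They are also known for mixing data when the class is convex or contains the system [18]. Undermodeling with finitely many candidate models is studied in [4], with bounds that depend on the gaps between their costs. Sharp oracle inequalities for order selection among autoregressions, which form linear classes, are given in [7].

That nonconvexity leads to the rate $N^{-1/2}$ is known in learning theory [8], [11], and Theorem 4.4 is an instance of this. The standard remedy is Audibert's star estimator [1], [9], whose use with dependent data is pointed out in [18]. It returns a convex combination of two predictors, and so it generally at least doubles the order. We know of no earlier fast rate with a bounded number of extra poles, and of no lower bound in terms of that number.

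Several ingredients are borrowed. The use of a quadratic margin to absorb the sampling error follows [9]. That slack in a sparsity or rank constraint can substitute for convexity is known in optimization [6], [10]. The estimate (19) below is a form of Pekarskii's Bernstein inequality for rational functions [13], and our proof of it is in the manner of Dyn'kin [5]. We combine it with Maurey's sampling argument [14]. Decompositions into single-pole systems were used for identification in [16]. The use of the antipodal theorem to produce ties is due to Braess [2].

## II. The Identification Setting

Transfer functions are written as power series $X(z)=\sum_{j\ge0}x_jz^j$ in the backward shift $z=q^{-1}$. The $H_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. We put $X'=dX/dz$ and $X^{[r]}(z)=X(rz)$.

### A. Data Generation

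The data are generated from rest by

$$y(t)=G_0u(t)+H_0e(t),\qquad u(t)=F_0v(t),\qquad t=1,\dots,N. \tag{1}$$

The variables $e(t)$ and $v(t)$ are all independent. The $e(t)$ are Gaussian with zero mean, and the output is scaled so that their variance is one. The $v(t)$ are either standard Gaussian or equiprobable signs.

The transfer functions have real coefficients and are analytic in the unit disc, with $G_0(0)=0$ and $H_0(0)=1$. For given $K,M\ge1$ they satisfy, throughout the disc,

$$|G_0|\le K,\qquad K^{-1}\le|H_0|,|F_0|\le K,\qquad |G_0'|,|H_0'|,|F_0'|\le M. \tag{2}$$

Thus $K$ limits the gains and $M$ limits the memory. The system need not be rational.

### B. Model Classes

For $0<\rho<1$, let $\mathcal R_d(\rho)$ be the set of ratios of real polynomials of the form

$$B(z)\Big/\prod_{i=1}^d(1-p_iz),\qquad \deg B\le d,\quad |p_i|\le\rho .$$

We call the $p_i$ poles. The subset with $B(0)=0$ is $\mathcal R_d^0(\rho)$.

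A Box–Jenkins model with transfer functions $G$ and $H$ is written $\theta=(G,L)$, where $L=H^{-1}$. The class of order $m$ is

$$\Theta_m=\{(G,L):\ G\in\mathcal R_m^0(\rho),\ L-1\in\mathcal R_m^0(\rho)\}.$$

A *stable model of order $m$* is one that belongs to this class for some $\rho<1$. The zeros of $L$ are not restricted, since they do not affect the stability of the predictor. An *output error* model has $L=1$.

The *reference class* $\overline\Theta_n$ consists of the models $(\bar G,\bar L)\in\Theta_n$ for which $\bar H=1/\bar L\in\mathcal R_n(\rho)$ and $(\bar G,\bar H)$ obeys the bounds imposed on $(G_0,H_0)$ in (2). The systems and models of [3] meet these requirements for suitable $K$, $M$ and $\rho$, determined by the orders, root radii, gain bound and noise variance assumed there.

## III. The Identification Criterion

The prediction error is $\epsilon(t,\theta)=L(y(t)-Gu(t))$, and

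$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad \overline V_N(\theta)=EV_N(\theta).$$

The prediction error estimate of order $m$ is any $\hat\theta_m\in\Theta_m$ with $V_N(\hat\theta_m)\le\inf_{\Theta_m}V_N+1/N$. A model of any order is judged by its excess cost over the reference class,

$$\mathcal E_n(\theta)=\overline V_N(\theta)-\inf_{\overline\Theta_n}\overline V_N .$$

In [3] the input is held fixed and only the noise is averaged. The corresponding cost here is the *fixed-input cost* $E[V_N(\theta)\mid v]$. Our upper bounds hold for both costs, with probabilities taken over $e$ and $v$. The lower bounds concern $EV_N$.

## IV. Bounds on the Model Quality

Put $\ell_m=m\log N+\log(1/\delta)$ and $[x]_+=\max(x,0)$. We begin with a uniform inequality from which the bounds on the estimates follow quickly.

**Theorem 4.1:** There are $c_1,c_2\ge1$, depending only on $K$, with the following property. Assume (1) and (2), let $N\ge3$ and $0<\delta<1$, and suppose that the radius $\rho$ and the maximal order $\bar m$ satisfy

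$$c_1\frac{\bar m^3\ell_{\bar m}}N\le1-\rho\le\frac1{M\sqrt N}. \tag{3}$$

Then, with probability at least $1-\delta$,

$$\mathcal E_n(\theta)\le2\Big[V_N(\theta)-\inf_{\Theta_{n+k}}V_N+c_2\frac mk\frac{\ell_m}N\Big]_+ \tag{4}$$

for all $n\ge1$, $k\ge2$, $n+k\le m\le\bar m$ and $\theta\in\Theta_m$. The same is true for the fixed-input cost, and when all classes are restricted to output error models.

*Proof:* See Appendix A. □

**Theorem 4.2:** Under the assumptions of Theorem 4.1, the following statements hold with probability at least $1-\delta$.

a) For all $n\ge1$ and $k\ge2$ with $n+k\le\bar m$,

$$\mathcal E_n(\hat\theta_{n+k})\le4c_2\Big(1+\frac nk\Big)\frac{(n+k)\log N+\log(1/\delta)}N .$$

b) Let $\lambda\ge8c_2$, and let $\hat m$ minimize $V_N(\hat\theta_m)+\lambda m\log N/N$ over $1\le m\le\bar m$. For all $1\le n\le\bar m/8$,

$$\mathcal E_n(\hat\theta_{\hat m})\le18\lambda\,\frac{n\log N+\log(1/\delta)}N .$$

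*Proof:* For a), take $m=n+k$ in (4). For b), take $m=\max(\hat m,8n)$ and $k=\lceil m/4\rceil$, so that $k\ge2$ and $n+k\le m/2$. By the definition of $\hat m$, the bracket in (4), multiplied by $N$, is at most

$$1+\lambda(m/2-\hat m)\log N+4c_2\ell_m\le1+\lambda(m-\hat m)\log N+\lambda\log(1/\delta)\le9\lambda\ell_n .\qquad\square$$

In the next two theorems, a *method* is any measurable, possibly randomized, map from the data to a model. The reference class may have any $K,M\ge1$ and any radius $\rho\in[1-N^{-1/2},1)$.

**Theorem 4.3:** There are absolute constants $c_3>0$ and $N_0$ such that the following holds for $N\ge N_0$, $n\ge2$, $k\ge0$ and $n+k\le N^{1/100}$. For every method returning a stable model $\hat\theta$ of order $n+k$, there is a system satisfying (2), with $H_0=F_0=1$, for which

$$\mathcal E_n(\hat\theta)\ge c_3\,n\Big(1+\frac n{\lfloor k/2\rfloor+N^{-1/20}}\Big)\frac{\log N}N$$

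with probability at least $1/2$.

**Theorem 4.4:** For every $n\ge1$ there are $c(n)>0$ and $N_0(n)$ such that the following holds for $N\ge N_0(n)$. For every method returning a stable output error model $\hat\theta$ of order $n$, there is a system satisfying (2), with $H_0=F_0=1$, for which $\mathcal E_n(\hat\theta)\ge c(n)/\sqrt N$ with probability at least $1/4$.

*Proofs:* See Appendix B. Only output error reference models are used there. □

To compare the bounds, fix $K$ and $M$, and take $\delta=1/4$ and $\rho=1-1/(M\sqrt N)$. For large $N$, (3) holds with $\bar m=\lfloor N^{1/100}\rfloor$. For $n,k\ge2$ with $n+k\le\bar m$, Theorems 4.2 and 4.3 then show that the best accuracy that can be guaranteed with order at most $n+k$ is

$$n\Big(1+\frac nk\Big)\frac{\log N}N,$$

up to a factor depending only on $K$. It is attained by the prediction error estimate of order $n+\min(k,n)$. The first two extra poles change the power of $N$. Further poles reduce the coefficient from $n^2$ to $n$, and going beyond order $2n$ gains at most a constant factor.

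The lower bounds allow poles anywhere in the open unit disc. The improvement therefore cannot be obtained by enlarging the pole radius alone. Note also that $c_2$ does not depend on the system order or on $M$. The memory only affects the sample size at which (3) can be met.

Part b) of Theorem 4.2 shows that $n$ need not be chosen. A sufficiently large penalty of BIC type competes with all reference orders up to $\bar m/8$ at once, and no multiple of the undermodeling error appears in the bound.

The mechanism is the following. Suppose that a model of order $m$, at distance $D$ from the reference, fits about as well as the reference. Then the segment between their predictors contains better predictors. A step of relative length about $k/m$ along this segment can be imitated by adding $\lfloor k/2\rfloor$ second-order sections to the reference. This gains about $(k/m)D^2$, whereas the sampling error is about $D\sqrt{\ell_m/N}$. The error can exceed the gain only by an amount of order $(m/k)\ell_m/N$.

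## V. Conclusion and Discussion

The sample size of order $1/\epsilon^2$ found in [3] is unavoidable for undermodeled output error identification if the returned model must have the order of the reference. Under (1)–(3), two spare poles reduce it to nearly $1/\epsilon$, for both output error and Box–Jenkins models. In the range of Theorem 4.3, the prediction error method makes optimal use, up to constants, of any number $2\le k\le n$ of spare poles.

Some matters are left open. For $k=1$, and for Box–Jenkins models with $k=0$, we have excluded the fast rate when $n\ge2$ but have not found the exact exponent. The input excites all frequencies, whereas [3] permits any bounded input. The estimates are near-global minimizers, and their computation is not addressed. Finally, the constants and the exponents $1/100$ and $1/20$ were chosen to keep the proofs short, and they are not suited to numerical use.

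## Appendix A: Proof of the Upper Bound

In this appendix, the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. We use the Hanson–Wright inequality [15, Th. 1.1] in the following form. If $\xi$ has independent standard Gaussian or random sign entries and $A$ is a fixed matrix, then, with probability at least $1-2e^{-x}$,

$$|\xi^TA\xi-E\xi^TA\xi|\lesssim\|A\|_F\sqrt x+\|A\|_{\rm op}\,x. \tag{5}$$

Fix $m\le\bar m$ and put

$$\gamma=\sqrt{\ell_m/N},\qquad\Lambda=\frac{2(4m+1)}{1-\rho},\qquad\beta=\gamma\sqrt\Lambda .$$

We shall take $c_1\ge10$. Then (3) gives

$$\beta^2\le\frac{10}{c_1m^2}\le1,\qquad\Lambda\ell_m\le N,\qquad M\le\sqrt N. \tag{6}$$

Let $\xi(t)=(e(t),v(t))^T$. Then $\epsilon(t,\theta)=\Omega_\theta\Gamma\xi(t)$, where

$$\Omega_\theta=(L,\,-LG),\qquad\Gamma=\begin{pmatrix}H_0&G_0F_0\\0&F_0\end{pmatrix}.$$

By (2), $\|\Gamma\|_\infty,\|\Gamma^{-1}\|_\infty\lesssim1$ and $\|\Gamma'\|_\infty\lesssim M$. For row vectors $X,Y$ of transfer functions, define the bilinear forms

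$$Q_1(X,Y)=\frac1N\sum_{t=1}^N(X\Gamma\xi(t))(Y\Gamma\xi(t)),\qquad Q_2=EQ_1,\qquad Q_3=E[Q_1\mid v].$$

**Lemma A.1:** With probability at least $1-e^{-\ell_m}$, for $i=1,2,3$ and all $X,Y$ with entries in $\mathcal R_{4m}(\rho)$,

$$|Q_i(X,Y)-\langle X\Gamma,Y\Gamma\rangle|\lesssim\big(\gamma\|X\|_\infty+\|X'\|/N\big)\|Y\|.$$

*Proof:* We may assume $\|X\|_\infty=\|Y\|=1$. The form $Q_2$ is the inner product of $X\Gamma$ and $Y\Gamma$ with weight $[1-j/N]_+$ on the $j$th coefficient. Hence

$$|Q_2(X,Y)-\langle X\Gamma,Y\Gamma\rangle|\le\|(X\Gamma)'\|\,\|Y\Gamma\|/N\lesssim(\|X'\|+M)/N.$$

Since $M/N\le\gamma$, it remains to show that $Q_1-Q_2$ and $Q_3-Q_2$ are $O(\gamma)$.

Stack the $\xi(t)$ in $\xi\in\mathbb R^{2N}$, and let $T_X$ be the $N\times2N$ convolution matrix of $X\Gamma$. Then $\|T_X\|_{\rm op}\lesssim\|X\|_\infty$ and $\|T_X\|_F\lesssim\sqrt N\|X\|$. We have $Q_1=\xi^TA\xi$ with $A=T_X^TT_Y/N$. Lemma C.1 gives $\|Y\|_\infty\le\sqrt\Lambda$, so

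$$\|A\|_F\lesssim N^{-1/2},\qquad\|A\|_{\rm op}\lesssim\sqrt\Lambda/N.$$

The difference $Q_3-Q_2$ is a centered quadratic form in $v$ whose matrix is a submatrix of $A$, so the same bounds apply to it.

By Lemma C.1, the normalized pairs $(X,Y)$ contain a net of mesh $O(1/N)$ in $\|\cdot\|_\infty$ with $N^{O(m)}$ elements. Apply (5) to each element, with $x$ a large multiple of $\ell_m$. With probability at least $1-e^{-\ell_m}/2$, both differences are $O(\gamma+\beta\gamma)=O(\gamma)$ on the whole net.

By (5) with $A=I$, we have $\xi^T\xi\lesssim N$ with probability at least $1-e^{-\ell_m}/2$. On this event, $|Q_i(X,Y)|\lesssim\|X\|_\infty\|Y\|_\infty$ for arbitrary $X,Y$. Passing from the net to any normalized pair therefore changes each form by $O(\sqrt\Lambda/N)=O(\gamma)$. ∎

*Proof of Theorem 4.1:* Since $\sum_{m\ge1}e^{-\ell_m}\le\delta$, we may assume that the conclusion of Lemma A.1 holds for all $m\le\bar m$. From now on the data are fixed, and $\overline V_N$ denotes either of the two expected costs. Fix $n,k,m$ as in the theorem and any $\bar\theta=(\bar G,\bar L)\in\overline\Theta_n$.

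*Step 1: coordinates around the reference.* Put

$$W=\Omega_{\bar\theta}\Gamma,\qquad\Psi=\bar L\begin{pmatrix}1&-\bar G\\0&1\end{pmatrix}\Gamma .$$

The $H_\infty$ norms of $\Omega_{\bar\theta}$, $W$, $\Psi$ and $\Psi^{-1}$ are $O(1)$. Those of $\Omega_{\bar\theta}'$, $W'$ and $\Psi'$ are $O(M)$. To $\theta=(G,L)\in\Theta_m$ associate $f=(a,b)$, where

$$a=L\bar H-1,\qquad b=L\bar H(\bar G-G).$$

Both belong to $\mathcal R_{4m}^0(\rho)$. The vector $Y=\Omega_\theta-\Omega_{\bar\theta}$ has entries in $\mathcal R_{4m}(\rho)$, and direct multiplication gives $Y\Gamma=f\Psi$. With $D=\|f\Psi\|$, we have $\|f\|,\|Y\|\lesssim D$.

Apply Lemma A.1 to $(\Omega_{\bar\theta},Y)$ and to $(Y,Y)$. By Lemma C.1 and (6), $\gamma\|Y\|_\infty+\|Y'\|/N\lesssim\beta D$. Thus, for both $V=V_N$ and $V=\overline V_N$,

$$V(\theta)-V(\bar\theta)=2\langle W,f\Psi\rangle+D^2+O(\gamma D+\beta D^2). \tag{7}$$

On the unit circle, $h=W\Psi^*$ is Lipschitz with constant $O(M)$. Its Fourier coefficients therefore satisfy $\sum j^2|h_j|^2\lesssim M^2$. Using $1-\rho^j\le j(1-\rho)$ and (3), we obtain

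$$|\langle W,(f-f^{[\rho]})\Psi\rangle|\le\sum_{j\ge1}(1-\rho^j)|h_j||f_j|\lesssim(1-\rho)MD\le\gamma D. \tag{8}$$

*Step 2: a competitor of order $n+k$.* Apply Lemma C.2 to $a$ and $b$ with $s=\lfloor k/2\rfloor\ge k/3$. This gives random elements $\tilde a,\tilde b$ of $\mathcal R_k^0(\rho)$. For $0<\tau\le1/2$, let an independent fair coin select $\tilde\theta$ from

$$\big(\bar G,\ \bar L(1+2\tau\tilde a)\big)\qquad\text{and}\qquad\big(\bar G-2\tau\tilde b,\ \bar L\big).$$

Both models belong to $\Theta_{n+k}$. In the output error case $a=\tilde a=0$, so both are output error models. Their coordinates $\tilde f$ are $(2\tau\tilde a,0)$ and $(0,2\tau\tilde b)$. Writing $\tilde E$ for expectation over this auxiliary randomness, we have

$$\tilde E\tilde f=\tau f^{[\rho]},\qquad\tilde E\|\tilde f\Psi\|^2\lesssim\tau^2(m/k)D^2 .$$

Equation (7) applies to every realization of $\tilde\theta$. Since $\beta\le1$, it gives

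$$V_N(\tilde\theta)-V_N(\bar\theta)\le2\langle W,\tilde f\Psi\rangle+O(\|\tilde f\Psi\|^2+\gamma^2).$$

Averaging and using (8),

$$\inf_{\Theta_{n+k}}V_N-V_N(\bar\theta)\le2\tau\langle W,f\Psi\rangle+O\big(\tau^2(m/k)D^2+\gamma D+\gamma^2\big). \tag{9}$$

*Step 3: conclusion.* Put $\Delta=\overline V_N(\theta)-\overline V_N(\bar\theta)$ and $x=V_N(\theta)-\inf_{\Theta_{n+k}}V_N$. By (7),

$$\Delta\le V_N(\theta)-V_N(\bar\theta)+O(\gamma D+\beta D^2),$$

$$2\langle W,f\Psi\rangle\le\Delta-D^2+O(\gamma D+\beta D^2).$$

Combining these with (9) gives

$$(1-\tau)\Delta\le x-\tau D^2+c\big(\tau^2(m/k)D^2+\beta D^2+\gamma D+\gamma^2\big),$$

where $c\ge1$ depends only on $K$ and not on the choice of $c_1\ge10$.

Take $\tau=k/(2cm)$ and $c_1=160c^4$. By (6), $c\beta\le1/(4cm)\le\tau/4$. Hence

$$(1-\tau)\Delta\le x-\tau D^2/4+c\gamma D+c\gamma^2\le x+3c^3(m/k)\gamma^2 .$$

Since $\tau\le1/2$ and $\bar\theta$ was arbitrary, (4) holds with $c_2=3c^3$. ∎

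## Appendix B: Proofs of the Lower Bounds

Throughout this appendix, $H_0=F_0=1$ and $N$ is large. The constants in $O(\cdot)$ are absolute, except in the proof of Theorem 4.4, where they may depend on $n$. Put

$$r=1-N^{-2/3},\qquad\|X\|_N^2=\sum_{j<N}(1-j/N)x_j^2 .$$

Then

$$\overline V_N(\theta)=1+\|L-1\|_N^2+\|L(G_0-G)\|_N^2 . \tag{10}$$

Given the input, the output is Gaussian. The Kullback–Leibler divergence between the laws of the data under $G_0$ and $\tilde G_0$ is therefore

$$\tfrac N2\|G_0-\tilde G_0\|_N^2\le\tfrac N2\|G_0-\tilde G_0\|^2. \tag{11}$$

**Lemma B.1:**

a) If $X\in\mathcal R_d^0(\rho')$ for some $\rho'<1$ and $d\le N^{1/4}$, then $\|X\|_N\ge\|X^{[r]}\|$.

b) Let $G_0$ be stable and rational of order $d_0$, and let $\theta=(G,L)$ be a stable model of order $m$, with $d_0+2m\le N^{1/4}$. If $0\le\kappa\le\|(G_0-G)^{[r^2]}\|$, then

$$\overline V_N(\theta)\ge1+\kappa^2-N^{2/3}\kappa^4.$$

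*Proof:* a) Since $r^{N-1}\le1/N$, convexity gives $r^j\le1-j/N$ for $0\le j<N$. Hence, for $1\le j<N$,

$$1-j/N-r^{2j}\ge(j/N)(1-j/N)\ge1/(2N).$$

It thus suffices to bound $\sum_{j\ge N}r^{2j}x_j^2$ by $\sum_{i\le d}x_i^2/(2N)$.

Write $X=B/A$. Since $B=AX$ has degree at most $d$, its coefficients have absolute sum at most $2^d\sum_{i\le d}|x_i|$. The $j$th coefficient of $1/A$, a product of $d$ geometric series, is at most $(j+1)^d$ in modulus. So

$$x_j^2\le4^dd\,(j+1)^{2d}\sum_{i\le d}x_i^2.$$

For large $N$, we have $(j+1)^{2d}r^j\le1$ for all $j\ge N$. Moreover, $4^dd\sum_{j\ge N}r^j\le4^ddN^{2/3}e^{-N^{1/3}}\le1/(2N)$. This proves a).

b) Let $x=\|L-1\|_N$. By a) and the Cauchy–Schwarz inequality,

$$\|L^{[r^2]}-1\|_\infty\le x/\sqrt{1-r^2}\le N^{1/3}x.$$

By a) again,

$$\|L(G_0-G)\|_N\ge\|L^{[r^2]}(G_0-G)^{[r^2]}\|\ge[1-N^{1/3}x]_+\,\kappa .$$

Then (10) gives $\overline V_N(\theta)-1\ge x^2+(1-2N^{1/3}x)\kappa^2$. Minimize over $x$. ∎

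*Proof of Theorem 4.3:* The system will have many resonances of equal strength, a few of which are slightly reinforced. Set

$$m=n+k,\quad s=\lfloor k/2\rfloor,\quad P=\lfloor n/2\rfloor,\quad Q=\lceil N^{1/50}\rceil,\quad R=PQ,\quad T=N^{1/5},$$

$$\zeta=N^{-1/20},\qquad\tau^2=\frac{\log Q}{16N},\qquad\alpha=\frac{P\tau}{2(s+\zeta)},\qquad\bar g=\alpha+\tau .$$

For large $N$,

$$m\le\sqrt Q\le R\le N^{0.03},\qquad R^3/T\le N^{-0.11},\qquad\bar g\le N^{-0.43}. \tag{12}$$

*Step 1: the systems.* For $|w|<1$, let $\psi_w=\sqrt{1-|w|^2}\,z/(1-\bar wz)$. These functions have unit norm, and

$$|\langle\psi_w,\psi_p\rangle|^2=1-\Big|\frac{w-p}{1-\bar pw}\Big|^2\le\frac{(1-|w|^2)(1-|p|^2)}{|w-p|^2}. \tag{13}$$

For $1\le i\le R$, let $w_i$ have modulus $1-1/T$ and argument $(\pi/3)(1+i/R)$, and put $\phi_i=(\psi_{w_i}+\psi_{\bar w_i})/\sqrt2$. If $n$ is odd, also put $w_0=1-1/T$ and $\phi_0=\psi_{w_0}$. Let $I$ be the set of indices used.

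Call the $w_i$ and their conjugates *nodes*. Distinct nodes are separated by at least a constant times $1/R$. By (13) and Gershgorin's theorem, the Gram matrix of the $\psi_w$ at the nodes has its eigenvalues in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon=O(R^2/T)$.

Split $\{1,\dots,R\}$ into $P$ blocks of size $Q$, and let $\omega$ contain one index from each block. Define

$$G_\omega=\sum_{i\in I}g_i\phi_i,\qquad g_i=\alpha+\tau\mathbf 1\{i\in\omega\}.$$

Then $\|G_\omega\|=O(\sqrt R\,\bar g)$ and

$$\|G_\omega\|_\infty\le\|G_\omega'\|_\infty=O(RT^{3/2}\bar g)=O(N^{-0.1}),$$

so (2) holds. The same bounds apply to the partial sum over $\omega$, with the index $0$ included when $n$ is odd. With $L=1$, this partial sum is a model in $\overline\Theta_n$. Consequently, for the system $G_\omega$,

$$\inf_{\overline\Theta_n}\overline V_N\le1+(1+\varepsilon)\alpha^2(R-P). \tag{14}$$

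*Step 2: the cost of an arbitrary model.* Let $\hat\theta=(G,L)$ be the returned model, and let $p_1,\dots,p_m$ be the poles of $G^{[r^2]}$. This list is invariant under conjugation. Put

$$\mathcal B(z)=\prod_{l=1}^m\frac{z-p_l}{1-\bar p_lz},\qquad\pi_i=1-|\mathcal B(w_i)|^2=1-|\mathcal B(\bar w_i)|^2\in[0,1].$$

The $\pi_i$ are functions of $\hat\theta$ alone. Let $\Pi$ be the orthogonal projection onto $z\mathcal BH_2$. Cauchy's formula gives $\Pi G^{[r^2]}=0$ and $\Pi\psi_w=\overline{\mathcal B(w)}\,\mathcal B\psi_w$. Multiplication by $\mathcal B$ is an isometry, so

$$\|\Pi G_\omega\|^2\ge(1-\varepsilon)\sum_{i\in I}g_i^2(1-\pi_i).$$

Apply Lemma B.1 b) with $\kappa=\|\Pi(G_\omega^{[r^2]})\|\le\|G_\omega\|$. Since $\|G_\omega-G_\omega^{[r^2]}\|\le2N^{-2/3}\|G_\omega'\|$, we have

$$\kappa^2\ge\|\Pi G_\omega\|^2-O(N^{-2/3}R^{3/2}T^{3/2}\bar g^2).$$

Also $N^{2/3}\kappa^4=O(N^{2/3}R^2\bar g^4)$. By (12), these errors and the term $\varepsilon\sum g_i^2$ are all $O(N^{-0.11}\bar g^2)$. Thus

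$$\overline V_N(\hat\theta)\ge1+\sum_{i\in I}g_i^2(1-\pi_i)-O(N^{-0.11}\bar g^2). \tag{15}$$

*Step 3: counting poles.* By (13), $1-|\mathcal B(w)|^2\le\sum_l|\langle\psi_w,\psi_{p_l}\rangle|^2$. The Gram matrix bound shows that each pole contributes at most $1+\varepsilon$ to the sum of the right-hand side over all nodes. In particular,

$$\sum_{i\in I}\pi_i\le2m\le2\sqrt Q. \tag{16}$$

Let $\nu$ be the number of nonreal poles with real part at most $3/4$. This number is even. Every other pole is at distance at least $1/4$ from the nonreal nodes, and by (13) contributes $O(1/T)$ at each of them. Hence

$$\sum_{i=1}^R\pi_i\le\nu/2+O(R^3/T).$$

There are three cases.

- If $n$ is even, then $\nu/2\le P+s$.
- If $n$ is odd and some pole has real part above $3/4$, then $\nu/2\le P+s$ and $\pi_0\le1$.
- If $n$ is odd and there is no such pole, then $\nu/2\le P+s+1$ and $\pi_0=O(m/T)$.

In each case,

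$$\sum_{i\in I}(1-\pi_i)\ge R-P-s-O(N^{-0.11}). \tag{17}$$

*Step 4: the reinforced resonances cannot be located.* Draw $\omega$ uniformly. Fix a block $J$ and condition on the choices in the other blocks. Let $E_i$ denote expectation when $i\in J$ is chosen, and $E_*$ expectation when no resonance in $J$ is reinforced. By (11), the divergence of the first law from the second is at most $N\tau^2=(\log Q)/16$.

The entropy inequality states that $E_iZ$ is at most this divergence plus $\log E_*e^Z$, for every bounded $Z$. Take $Z=\frac12\pi_i\log Q$. By convexity, $e^Z\le1+\sqrt Q\,\pi_i$, so

$$\tfrac12(\log Q)E_i\pi_i\le\tfrac1{16}\log Q+\sqrt Q\,E_*\pi_i .$$

Averaging over $i\in J$ and using (16),

$$\frac1Q\sum_{i\in J}E_i\pi_i\le\frac18+\frac4{\log Q}\le\frac14.$$

Thus $\sum_{i\in\omega}\pi_i$ has mean at most $P/4$. By Markov's inequality, there is an $\omega$ for which $\sum_{i\in\omega}\pi_i\le P/2$ with probability at least $1/2$.

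On this event, (14), (15) and (17) give

$$\mathcal E_n(\hat\theta)\ge(2\alpha\tau+\tau^2)P/2-s\alpha^2-O(N^{-0.11}\bar g^2).$$

For large $N$, the error term is at most $\zeta(\alpha^2+\tau^2)/4$. Therefore

$$\mathcal E_n(\hat\theta)\ge P\alpha\tau-(s+\zeta)\alpha^2+\frac{P\tau^2}4=\frac{\tau^2}4\Big(P+\frac{P^2}{s+\zeta}\Big).$$

The theorem follows since $P\ge n/3$ and $\tau^2\ge\log N/(800N)$. ∎

*Proof of Theorem 4.4:* Let $\mathcal R=\bigcup_{\rho'<1}\mathcal R_n^0(\rho')$. A sequence in $\mathcal R$ that is bounded in $H_2$ has a weakly convergent subsequence along which the denominators, and hence the numerators, converge. The limit is in $H_2$, so any poles on the unit circle cancel and the limit belongs to $\mathcal R$. It follows that nearest points in $\mathcal R$ exist. It also follows that their impulse response coefficients vary continuously over any set of targets on which the nearest point is unique.

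Suppose that the nearest point were unique on the whole unit sphere of the real span of $z,\dots,z^{n+1}$. Its coefficients of $z,\dots,z^n$ would define an odd continuous map from this sphere to $\mathbb R^n$. By the Borsuk–Ulam theorem, the map vanishes at some target $F$. The nearest point to $F$ then has zero numerator and equals $0$. This is impossible, because $\langle F,z/(1-pz)\rangle=F(p)/p\ne0$ for some $p\in(0,1)$.

Hence some polynomial $G_*$ has two distinct nearest points $G_1,G_2\in\mathcal R$. Scale all three so that they and their derivatives are bounded by $1/2$ in the disc. Let $d_*=\|G_*-G_1\|$ and

$$G_\pm=G_*\pm\tau\frac{G_1-G_2}{\|G_1-G_2\|},\qquad\tau=\frac1{2\sqrt N}.$$

For large $N$, the systems $G_\pm$ satisfy (2), and $G_1,G_2$ are reference models. We have

$$\|G_+-G_1\|^2+\|G_--G_2\|^2=2d_*^2-2\tau\|G_1-G_2\|+2\tau^2 .$$

On the other hand, for every $G\in\mathcal R$, Lemma B.1 a) gives

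$$\|G_+-G\|_N^2+\|G_--G\|_N^2\ge2\|G_*-G\|_N^2\ge2\|G_*^{[r]}-G^{[r]}\|^2\ge2d_*^2-O(N^{-2/3}).$$

By (10), for large $N$ every such model has excess cost at least $\tau\|G_1-G_2\|/2$ under at least one of the two systems.

By (11), the divergence between the two data laws is at most $1/2$. By Pinsker's inequality, so is their total variation distance. The two probabilities of incurring this excess cost therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎

## Appendix C: Bounds on Rational Functions

**Lemma C.1:** Let $d\ge1$ and $\Lambda=2(d+1)/(1-\rho)$. Every $X\in\mathcal R_d(\rho)$ satisfies

$$\|X\|_\infty\le\sqrt\Lambda\,\|X\|,\qquad\|X'\|\le\sqrt{d+1}\,\Lambda\|X\|.$$

If $\Lambda\le N$, the set $\{X\in\mathcal R_d(\rho):\|X\|\le1\}$ can be covered by $N^{O(d)}$ balls of radius $1/N$ in $\|\cdot\|_\infty$, with an absolute constant in the exponent.

*Proof:* Add $p_0=0$ to the poles of $X$, and expand $X=\sum_{i=0}^d\alpha_i\chi_i$ in the orthonormal Takenaka–Malmquist functions [12]

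$$\chi_i=\frac{\sqrt{1-|p_i|^2}}{1-p_iz}\prod_{l<i}\frac{z-\bar p_l}{1-p_lz}.$$

On the unit circle, $|\chi_i|^2\le2/(1-\rho)$, and logarithmic differentiation gives $|\chi_i'|\le\Lambda|\chi_i|$. The two inequalities follow from the Cauchy–Schwarz inequality.

The derivatives of $\chi_i$ with respect to the real and imaginary parts of the poles are $O((1-\rho)^{-2})$ on the circle. Hence $(\alpha,p)\mapsto X$ is Lipschitz into $H_\infty$, with constant $N^{O(1)}$, on the convex set where $\sum|\alpha_i|^2\le1$ and $|p_i|\le\rho$. This set has real dimension $4d+2$, and a net of mesh $N^{-O(1)}$ in it gives the cover. ∎

**Lemma C.2:** Let $X\in\mathcal R_d^0(\rho)$ and $s\ge1$. There is a random $\tilde X\in\mathcal R_{2s}^0(\rho)$ with

$$E\tilde X=X^{[\rho]},\qquad E\|\tilde X\|^2\le(1+32d/s)\|X\|^2 .$$

*Proof:* We may assume $X\ne0$. Integrals are over the unit disc, with respect to area divided by $\pi$. Let $p_1,\dots,p_d$ be the poles of $X$, and put

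$$\mathcal B(w)=\prod_{i=1}^d\frac{w-p_i}{1-\bar p_iw},\qquad g(w)=\mathcal B(w)X(1/w),\qquad\varphi=1-|\mathcal B|^2 .$$

The function $g$ is analytic on the closed disc, and $\|g\|=\|X\|$. The smooth function $g\overline{\mathcal B}(2-|\mathcal B|^2)$ equals $X(1/w)$ on the circle. Its derivative with respect to $\bar w$ is $\mu=2g\overline{\mathcal B'}\varphi$. Green's formula gives

$$x_j=\frac1{2\pi\mathrm i}\oint X(1/w)w^{j-1}dw=\int\mu(w)w^{j-1},\qquad j\ge1. \tag{18}$$

We claim that

$$S:=\int\frac{|\mu(w)|}{\sqrt{1-|w|^2}}\le\sqrt{32d}\,\|X\|. \tag{19}$$

By the Cauchy–Schwarz inequality,

$$S^2\le4\int|g\mathcal B'|^2(1-|w|^2)\ \int\frac{\varphi^2}{(1-|w|^2)^2}.$$

For any $F\in H_2$, we have $\int|F'|^2(1-|w|^2)=\sum_j\frac j{j+1}|f_j|^2\le\|F\|^2$. Since $g\mathcal B'=(g\mathcal B)'-g'\mathcal B$ and $|\mathcal B|\le1$, the first integral is at most $4\|X\|^2$.

For the second integral, regard $Z=w/(1-|w|^2)$ as a planar vector field. It satisfies

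$$\operatorname{div}Z-|Z|^2=\frac{2-|w|^2}{(1-|w|^2)^2}.$$

Expand $\int|\nabla\varphi+\varphi Z|^2\ge0$ and integrate the cross term by parts. The boundary term vanishes because $\varphi$ is smooth and zero on the circle. This gives the Hardy inequality

$$\int\frac{\varphi^2}{(1-|w|^2)^2}\le\int|\nabla\varphi|^2=\int|(\mathcal B^2)'|^2=2d.$$

The last equality holds because $\mathcal B^2$ covers the disc $2d$ times. This proves (19).

Now draw $w$ with density $|\mu(w)|(1-|w|^2)^{-1/2}/S$, and form the transfer function with impulse response

$$S\sqrt{1-|w|^2}\;\rho^j\operatorname{Re}\Big(\frac{\mu(w)}{|\mu(w)|}w^{j-1}\Big),\qquad j\ge1.$$

It belongs to $\mathcal R_2^0(\rho)$, with poles $\rho w$ and $\rho\bar w$. Its norm is at most $S$, and by (18) its mean is $X^{[\rho]}$. Let $\tilde X$ be the average of $s$ independent copies. Then $E\|\tilde X\|^2\le\|X^{[\rho]}\|^2+S^2/s$, and (19) completes the proof. ∎
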